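# Solving Robust MDPs with the Fewest Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret dynamics for Robust MDPs return a list of stationary policies, one of which is drawn at random and then followed. We determine how long this list must be. For every $d$-dimensional convex uncertainty set and every discount factor $\gamma$, the worst-case number of policies in an $\varepsilon$-optimal mixture is

$$\frac{1+o(1)}{d!}\left(\frac{\ln(1/\varepsilon)}{\operatorname{arccosh}(1/\gamma)}\right)^{d}\qquad(\varepsilon\to0).$$

The upper bound is independent of the numbers of states and actions, and the leading constant is the same for every shape of the set. The case $\varepsilon=0$ is very different. With one uncertain parameter and one binary decision, the only optimal mixture can be the arcsine law. With one uncertain parameter, it is also undecidable whether any finite list is optimal.

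## 1 Introduction

A Robust Markov Decision Process (MDP) asks for behavior that does well under every transition kernel in an uncertainty set. For convex rectangular sets, a single stationary policy is optimal (Iyengar, 2005; Wiesemann et al., 2013). This fails once the same unknown quantity, such as a failure rate, affects several states.

Guha (2024) proposed handling arbitrary convex uncertainty sets by letting a policy player and an environment player run no-regret algorithms against each other. The rate stated there is $\mathcal O(T^{-1/2})$ after $T$ rounds, up to oracle errors. That paper closes by noting that its guarantee belongs to the $T$ policies jointly and to none of them alone. The whole list must therefore be stored and deployed. This raises a question about the output itself, whatever algorithm produces it: *how robust can a list of $T$ policies be?*

We answer it by describing how value functions depend on the environment. Put $\eta=\operatorname{arccosh}(1/\gamma)$. Every value function is within about $e^{-\eta k}$ of a polynomial of degree $k$. Conversely, every polynomial of degree $k$ and size about $e^{-\eta k}$ is exactly a value function. To turn this into a lower bound we must also handle randomized policies, since one of them can imitate a long list. We do so with a penalty that forces each policy to commit.

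**Contributions.**

1. We prove that the worst-case suboptimality of the best mixture of $T$ policies is $\exp(-(\eta+o(1))(d!\,T)^{1/d})$, for each convex uncertainty set of dimension $d$ (Theorem 5.3). We also find an $\varepsilon$-optimal mixture with $\mathcal O(\log^{d+1}(1/\varepsilon))$ calls to an optimization oracle (Theorem 5.5).
2. We give one fixed MDP, with $d$ binary decisions, on which the suboptimality is $\exp(-\Theta(T^{1/d}))$. Its only optimal mixture is a product of arcsine laws (Theorem 6.2).
3. For uncertainty sets that are line segments, we prove that the existence of a finite optimal mixture is undecidable. So is comparing the optimal mixed value with zero (Theorem 6.4).

## 2 Related Works

**Robust MDPs.** Wiesemann et al. (2013) showed that policy evaluation is NP-hard for non-rectangular sets. Kitamura et al. (2026) gave counterexamples to subgradient dominance. We use no gradient-dominance claim in this paper. Rickard et al. (2023) mix deterministic policies against finitely many sampled environments, and Li and Zhou (2026) prove strong duality for history-dependent policies. Engelen et al. (2026) and Lutz et al. (2026) study small portfolios whose member is selected to suit the environment. Our draw is independent of the environment.

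The closest work to Section 6 is Suilen and Pérez (2026). For history-dependent policies, they prove that the threshold problem is undecidable, using a cube of parameters, and that a segment can require infinite memory. For controllers of bounded size their problem is decidable. Mixtures of stationary policies define a different value, which these results do not cover.

**Supports in zero-sum games.** Sampling gives near-optimal strategies with support of order $\varepsilon^{-2}$, times a logarithm of the size of the game (Althöfer, 1994; Lipton and Young, 1994). Polynomial games have finitely supported solutions by Carathéodory's theorem (Dresher et al., 1950), and our upper bound ends with that argument. Gross (1957) found a rational game solved only by the Cantor distribution. Section 6 borrows his device of an odd payoff that forces a moment series to vanish. Suilen and Pérez use a similar device.

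**Polynomial approximation.** We rely on the extremal function of Siciak (1962) and on the formula of Baran (1992) for a simplex. Lemma 4.1 is in substance due to Ma'u (2019), and inscribed ellipses are an established tool for such statements (Burns et al., 2014). Exponents of the form $(d!\,T)^{1/d}$ are familiar from widths of classes of holomorphic functions (Nivoche, 2004).

## 3 Preliminaries

### 3.1 Notation

Fix $\gamma\in(0,1)$ and a compact convex set $\mathcal W\subset\mathbb R^d$ with nonempty interior, where $d\ge1$. An *instance* consists of finite state and action sets, a reward $R:\mathcal S\to[-1,1]$, an initial distribution $\mu$, and a transition kernel $\mathbb P_w$ that is affine in $w\in\mathcal W$. Every compact convex set of kernels of affine dimension $d$ has such a parameterization.

Policies are stationary and may randomize. The *return* is

$$g(\pi,w)=(1-\gamma)V_w^\pi(\mu)=(1-\gamma)\,\mathbb E^\pi_w\sum_{t\ge0}\gamma^tR(s_t)\in[-1,1].$$

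We write $\|\cdot\|$ for the supremum norm on $\mathcal W$. The space $\mathcal P_k$ of real polynomials of degree at most $k$ has dimension $N_k=\binom{k+d}{d}$. Throughout, $\eta=\operatorname{arccosh}(1/\gamma)$, and constants may depend on $\mathcal W$ and $\gamma$.

### 3.2 Robust Mixtures

**Definition 3.1.** A *mixture* is a probability measure $\rho$ on policies. Its return is $g(\rho,w)=\mathbb E_{\pi\sim\rho}\,g(\pi,w)$, and its *robust value* is $\min_w g(\rho,w)$. Let $v_\infty$ be the largest robust value of a mixture, and $v_T$ the largest among mixtures of at most $T$ policies. Define

$$E_T=\sup_{\text{instances}}(v_\infty-v_T),\qquad T(\varepsilon)=\min\{T:E_T\le\varepsilon\}.$$

Since $g$ is continuous on a compact set, both maxima are attained and $v_T\to v_\infty$.

The value $v_\infty$ is the one that no-regret dynamics approach. After plays $(\pi_t,w^t)$, the two players' regrets add up to

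$$\max_\pi\sum_{t=1}^Tg(\pi,w^t)-\min_w\sum_{t=1}^Tg(\pi_t,w),$$

and the first term is at least $Tv_\infty$. So the uniform mixture of the $\pi_t$ falls short of $v_\infty$ by at most the sum of the average regrets. The same holds when rounds are weighted. Hence $E_T$ limits every algorithm of this kind.

## 4 Value Functions over a Convex Set

This section compares value functions with polynomials. All proofs are in the appendices.

### 4.1 The Extremal Function

A *row* is a finite tuple $(a_1,\dots,a_m)$ of real affine functions that are nonnegative on $\mathcal W$ and sum to one. Rows are exactly the possible next-state distributions. For $z\in\mathbb C^d$, define

$$\Lambda(z)=\sup_{\text{rows}}\sum_j|a_j(z)|,\qquad \Phi(z)=\sup\{|p(z)|^{1/k}:k\ge1,\ \deg p\le k,\ \|p\|\le1\},$$

where $p$ ranges over complex polynomials. The first function measures how much mass one transition can create at a complex parameter. The second is Siciak's extremal function.

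**Lemma 4.1.** *The functions $\Lambda$ and $\Phi$ are continuous, and $\Lambda=\cosh(\ln\Phi)$.*

The discounted series for the return converges where $\gamma\Lambda<1$, that is, where $\Phi<e^\eta$. This is the origin of the constant $\eta$.

### 4.2 Approximation Toolbox

Let $e_k$ be the supremum, over all instances and policies, of the distance in $\|\cdot\|$ from $g(\pi,\cdot)$ to $\mathcal P_k$.

**Lemma 4.2.** *For every $0<\tau<\eta$ there is $C$ such that $e_k\le Ce^{-\tau k}$ for all $k$.*

The converse holds at the same scale. Call an instance with one action a *chain*.

**Lemma 4.3.** *For every $\tau>\eta$ there is $C$ such that, for all $k$, every $p\in\mathcal P_k$ with $\|p\|\le e^{-\tau k}/C$ is exactly the return of a chain.*

## 5 Counting the Policies

### 5.1 Upper and Lower Bounds

Returns lie close to a space of dimension $N_k$, so mixtures can be shortened.

**Lemma 5.1.** *For all $k$, we have $E_{N_k+1}\le2e_k$.*

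For the lower bound, we use Lemma 4.3 to give each of $N_k$ actions a Lagrange interpolation polynomial as its return. The environment can then punish the neglect of any action. This alone is not enough, because a single policy could randomize over all the actions.

We therefore add a second state at which the first action must be repeated. A stationary policy randomizes independently at the two states, so it can comply only by being nearly deterministic. The second state cannot record the first action, since the policy would then see it. We instead arrange for the penalty to appear after averaging over environments.

**Lemma 5.2.** *For every $\tau>\eta$ there is $c>0$ such that $E_{N_k-1}\ge c\,N_k^{-5}e^{-\tau k}$ for all $k\ge2$.*

### 5.2 Overall Convergence Rate

**Theorem 5.3.** *For every compact convex $\mathcal W\subset\mathbb R^d$ with nonempty interior and every $\gamma\in(0,1)$,*

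$$\lim_{T\to\infty}\frac{\ln(1/E_T)}{(d!\,T)^{1/d}}=\operatorname{arccosh}\frac1\gamma.$$

*Equivalently, $T(\varepsilon)\sim\frac1{d!}\left(\ln(1/\varepsilon)/\eta\right)^d$ as $\varepsilon\to0$.*

**Corollary 5.4.** *Theorem 5.3 also holds for deterministic stationary policies, for randomized Markov policies, and for deterministic history-dependent policies, with $v_\infty=\sup_Tv_T$ taken within the class.*

### 5.3 Finding the Mixture

Suppose an oracle takes a finitely supported distribution $\nu$ on $\mathcal W$ and returns a policy maximizing $\mathbb E_{w\sim\nu}\,g(\pi,w)$ up to error $\alpha$. This is a weighted, unperturbed version of the policy oracle of Guha (2024).

Let $\mathcal M\subset\mathbb R^{N_k-1}$ be the set of moment vectors, of orders $1$ through $k$, of distributions on $\mathcal W$. It is a convex body, and each of its points comes from a finitely supported distribution. By integration, each $p\in\mathcal P_k$ defines an affine function $p[m]$ on $\mathcal M$. We apply the classical center-of-gravity method to $\mathcal M$.

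> **Algorithm 1.** Set $\mathcal M_1=\mathcal M$. For $t=1,\dots,T$, stopping early if $\mathcal M_t$ is empty:
>
> 1. Let $m_t$ be the centroid of $\mathcal M_t$, and let $\nu_t$ be a finitely supported distribution with moments $m_t$.
> 2. Call the oracle on $\nu_t$ to obtain $\pi_t$.
> 3. Let $p_t\in\mathcal P_k$ be a best approximation of $g(\pi_t,\cdot)$.
> 4. Set $\mathcal M_{t+1}=\{m\in\mathcal M_t:p_t[m]<p_t[m_t]\}$.
>
> Return the most robust mixture of the policies found.

**Theorem 5.5.** *For $k\ge1$, the output has robust value at least $v_\infty-\alpha-2e_k-4e^{-T/(3N_k)}$. With $k=\lceil T^{1/(d+1)}\rceil$, its suboptimality is at most $\alpha+\exp(-\Omega(T^{1/(d+1)}))$.*

### 5.4 Comparison to Existing Rates

Sampling and the rate stated by Guha (2024) both lead to lists of length roughly $\varepsilon^{-2}$. Theorem 5.3 shows that this is exponentially too long in every fixed dimension, provided unequal weights are allowed.

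A stronger baseline follows from the theory of polynomial games. Truncating the horizon gives $e_k\le\gamma^{k+1}$, which yields our upper bound with $\ln(1/\gamma)$ in place of $\eta$. As $\gamma\to1$, that count is too large by a factor asymptotic to $(2/(1-\gamma))^{d/2}$. For $d=1$ and $\gamma=0.99$, it gives about $99.5\ln(1/\varepsilon)$ policies, while the true asymptotic count is about $7.04\ln(1/\varepsilon)$. We know of no earlier lower bound on this count in fixed dimension.

## 6 Exact Optimality

The instances in Lemma 5.2 grow with $k$. We now study fixed instances. After an affine change of coordinates, assume that $0$ is interior to $\mathcal W$ and that $\mathcal W\subset[-1,1]^d$.

### 6.1 Tools for Building Instances

Consider instances with actions $\{0,1\}$ in which the action matters only at designated *decision states*. Identify a policy with its probabilities $x_s\in[0,1]$ of action $1$ at those states. A function of these variables and of $w$ is *realizable* if a positive multiple of it is the return of such an instance.

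**Lemma 6.1.**

*(a) Real polynomials in $w$ are realizable. So are sums of realizable functions that share no policy variable.*

*(b) Let $h$ be realizable and let $x$ be a new policy variable. Let $p,q,r$ be real polynomials in $(x,w)$ that are affine in $x$. Suppose that, for $a\in\{0,1\}$, each of $q(a,\cdot)$ and $r(a,\cdot)$ has degree at most $n$ and coefficients whose absolute values sum to at most $\gamma^{nd+2}/8$. Then*

$$\frac{p+(1+q)h}{1+r}$$

*is realizable.*

*For rational data, these constructions are effective and give rational instances.*

### 6.2 A Continuous Optimal Mixture

**Theorem 6.2.** *For every $\mathcal W$ and $\gamma$ there is an instance with $d$ binary decision states such that a mixture is optimal if and only if $x_1,\dots,x_d$ are independent with the arcsine law $\operatorname{Beta}(\frac12,\frac12)$. On this instance,*

$$v_\infty-v_T=\exp(-\Theta(T^{1/d})).$$

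### 6.3 Undecidability

For $0<\lambda\le1$, let $D_\lambda$ push a measure forward under $t\mapsto\lambda t$. A *dilation system* is a finite set of equations

$$\sum_lc_l\,D_{\lambda_l}\nu_{i_l}=c_0\,\delta_y \tag{1}$$

with rational coefficients and rational $\lambda_l,y\in(0,1]$. Here $\delta_y$ is a point mass, and the unknowns $\nu_i$ are nonnegative Borel measures on $(0,1]$ of mass at most one. A single uncertain parameter can enforce any such system.

**Lemma 6.3.** *Let $\mathcal W=[-1,1]$ and let $\gamma$ be rational. From a dilation system one can compute a rational two-action instance with $v_\infty\le0$ such that:*

- *$v_\infty=0$ if and only if the system has a solution;*
- *$v_T=0$ for some $T$ if and only if it has a finitely supported solution.*

Dilation systems can in turn simulate counter machines.

**Theorem 6.4.** *Fix $\mathcal W=[-1,1]$ and a rational $\gamma\in(0,1)$. For rational two-action instances, the following are undecidable:*

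1. *whether some finite mixture is optimal, even under the promise that $v_\infty=0$;*
2. *whether $v_\infty\ge0$.*

*Moreover, among instances that have a finite optimal mixture, no computable function of the instance bounds the least size of one.*

## 7 Discussion and Limitations

To leading order, the worst-case length of a robust list depends only on the accuracy, the discount factor, and the dimension of the convex uncertainty set. For long horizons $H=1/(1-\gamma)$, each uncertain parameter contributes a factor of order $\sqrt H\ln(1/\varepsilon)$. Some positive tolerance is necessary, since exact optimality can require a continuum of policies.

**Limitations.** Theorem 5.3 fixes $\mathcal W$ and $\gamma$, and its $o(1)$ term is not explicit. When $d$ is large, as for a norm ball around a whole kernel, it describes only very high accuracy. The sharp constant is proved for instances that grow with $T$. For a fixed instance we obtain the exponent $1/d$ but not the constant. Theorem 5.5 counts oracle calls, not running time, and we do not know whether its exponent $1/(d+1)$ can be raised to $1/d$.

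## A Proofs for Value Functions

We use three published results.

**(F1)** (Baran, 1992.) The extremal function $\Phi_\Delta$ of the simplex $\Delta=\{u\in\mathbb R^n:u_j\ge0,\ \sum_j u_j\le1\}$ satisfies, for $u\in\mathbb C^n$,

$$\cosh\ln\Phi_\Delta(u)=\sum_j|u_j|+\Big|1-\sum_ju_j\Big|.$$

**(F2)** (Siciak, 1962.) Suppose $\Phi$ is continuous, $\tau>0$, and $f$ is holomorphic on $\{\Phi<e^\tau\}$. Let $d_k(f)$ be the distance in $\|\cdot\|$ from $f$ to the complex polynomials of degree at most $k$. Then $\limsup_k d_k(f)^{1/k}\le e^{-\tau}$.

**(F3)** (Holomorphic functional calculus; Bourbaki, 1967.) Let $b_1,\dots,b_d$ lie in a commutative unital complex Banach algebra $\mathcal B$. Suppose an open set $D\subset\mathbb C^d$ contains $(\chi(b_1),\dots,\chi(b_d))$ for every character $\chi$. Then there is a unital homomorphism from the holomorphic functions on $D$ to $\mathcal B$ that sends $z_i$ to $b_i$ and is continuous for locally uniform convergence.

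### A.1 Proof of Lemma 4.1

Write $z=\sum_ic_iw^i$ as a complex affine combination of $d+1$ affinely independent points of $\mathcal W$. Then $1\le\Lambda(z)\le\sum_i|c_i|$. Thus $\Lambda$ is finite and convex, hence continuous. It remains to prove the identity.

A row, with its last entry omitted, is an affine map $a:\mathcal W\to\Delta$. Composing polynomials with $a$ shows that $\Phi_\Delta(a(z))\le\Phi(z)$. By (F1), $\Lambda\le\cosh\ln\Phi$.

For the converse, let $z=x+iy$ and take any $\tau>0$ with $C:=\cosh\tau\ge\Lambda(z)$. Put $S=\sinh\tau$, and write $a^\circ$ for the linear part of an affine function $a$. We claim that some $b\in\mathbb R^d$ satisfies

$$S^2a^\circ(b)\le C\,a(x)-|a(z)|\quad\text{for all affine }a\text{ that are nonnegative on }\mathcal W. \tag{2}$$

By Farkas' lemma, a finite subsystem is feasible provided that $\sum_j\lambda_j(Ca_j(x)-|a_j(z)|)\ge0$ whenever $\lambda_j\ge0$ and $\sum_j\lambda_ja_j^\circ=0$. In that situation, $\sum_j\lambda_ja_j$ is a constant $c\ge0$.

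- If $c=0$, each $\lambda_ja_j$ vanishes on $\mathcal W$ and hence everywhere.
- If $c>0$, then $(\lambda_ja_j/c)_j$ is a row, so the sum is at least $c(C-\Lambda(z))\ge0$.

The constraints for $a=B\pm w_i$, with $B$ large, confine $b$ to a compact set. The claim follows by compactness.

Consider the ellipse $\Gamma(\theta)=x-Cb+b\cos\theta+(y/S)\sin\theta$, which satisfies $\Gamma(i\tau)=z$. For real $\theta$ and $a$ as in (2), write $a(z)=X+iY$. Then (2) gives

$$S^2a(\Gamma(\theta))\ge X(C\cos\theta-1)+YS\sin\theta+|X+iY|\,(C-\cos\theta)\ge0.$$

The last step is Cauchy–Schwarz together with the identity $(C\cos\theta-1)^2+S^2\sin^2\theta=(C-\cos\theta)^2$. Hence $\Gamma(\mathbb R)\subset\mathcal W$.

If $\deg p\le k$ and $\|p\|\le1$, then $p\circ\Gamma$ is a trigonometric polynomial of degree at most $k$ that is bounded by one on $\mathbb R$. The maximum principle gives $|p(z)|\le e^{k\tau}$. Therefore $\Phi(z)\le e^\tau$, and taking the infimum over admissible $\tau$ finishes the proof. ∎

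### A.2 Proof of Lemma 4.2

Fix $\tau<\tau'<\eta$ and let $D=\{\Phi<e^{\tau'}\}=\{\Lambda<\cosh\tau'\}$. The state transition matrix $P_z^\pi$ of a policy has absolute row sums at most $\Lambda(z)$. Hence

$$g(\pi,z)=(1-\gamma)\sum_{t\ge0}\gamma^t\mu^\top(P_z^\pi)^tR$$

is holomorphic on $D$. It is bounded there by $(1-\gamma)/(1-\gamma\cosh\tau')$, whatever the instance.

On the Banach space of bounded holomorphic functions on $D$, the continuous seminorms $f\mapsto e^{\tau k}d_k(f)$ are pointwise bounded by (F2). By the Banach–Steinhaus theorem, they are uniformly bounded on each ball. Since returns are real on $\mathcal W$, we may replace the coefficients of each approximant by their real parts. ∎

### A.3 Proof of Lemma 4.3

Let $\mathcal F$ be the smallest set of complex polynomials that contains the constants of modulus at most one and is closed under

$$(f_1,\dots,f_m)\mapsto\gamma\sum_ja_jf_j\qquad\text{for every row }a.$$

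An element of $\mathcal F$ is the return of a finite tree-shaped chain with complex rewards. Its internal states have reward zero, and its leaves are absorbing with rewards of modulus at most one. Elements of $\mathcal R=\operatorname{conv}\mathcal F$ are obtained by randomizing the initial state. If $p\in\mathcal R$ is real, replacing the rewards by their real parts gives a chain with return $p$.

By induction on the tree, $\mathcal F$ is closed under multiplication by scalars of modulus at most one. A second induction, using $(\gamma\sum_j a_jf_j)h=\gamma\sum_j a_j(f_jh)$, shows that it is closed under products. If $|w_i|\le B$ on $\mathcal W$, the row $(1\pm w_i/B)/2$ shows that $\gamma w_i/B\in\mathcal F$.

Thus $\mathcal R$ is convex, balanced, absorbing, and closed under products, and its elements are bounded by one on $\mathcal W$. It follows that

$$\|p\|_*=\inf\{s>0:p\in s\mathcal R\}$$

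is a submultiplicative norm on the polynomials, with $\|1\|_*=1$. Let $\mathcal B$ be the completion.

Let $\chi$ be a character of $\mathcal B$ and put $z=(\chi(w_1),\dots,\chi(w_d))$. Then $|p(z)|=|\chi(p)|\le\|p\|_*$ for every polynomial $p$. Given a row, choose unimodular $c_j$ with $c_ja_j(z)=|a_j(z)|$. Since $\gamma\sum_j c_ja_j\in\mathcal F$, we get $\gamma\sum_j|a_j(z)|\le1$. So $\Lambda(z)\le1/\gamma$, and $\Phi(z)\le e^\eta$ by Lemma 4.1.

We may therefore apply (F3) with $D=\{\Phi<e^\tau\}$. Continuity of the homomorphism gives $C_0$, independent of $k$, such that every $p\in\mathcal P_k$ satisfies

$$\|p\|_*\le C_0\sup_D|p|\le C_0e^{\tau k}\|p\|.$$

With $C=2C_0$, the hypothesis gives $\|p\|_*\le\frac12$, so $p\in\mathcal R$. ∎

## B Proofs for Convergence

### B.1 Proof of Lemma 5.1

Take a finite mixture with policies $\pi_t$ and weights $\lambda_t$. Choose $p_t\in\mathcal P_k$ within $e_k$ of $g(\pi_t,\cdot)$. By Carathéodory's theorem, $\sum_t\lambda_tp_t$ is a convex combination of at most $N_k+1$ of the $p_t$. Using the new weights changes the return by at most $2e_k$ at every $w$. So $v_{N_k+1}\ge v_T-2e_k$ for every $T$. Let $T\to\infty$. ∎

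### B.2 Proof of Lemma 5.2

**Interpolation nodes.** Write $N=N_k$. Choose $w^1,\dots,w^N\in\mathcal W$ to maximize the absolute Vandermonde determinant of a basis of $\mathcal P_k$. These are Fekete points, and the maximum is positive because $\mathcal W$ has interior. The Lagrange polynomials satisfy $\ell_i(w^l)=\mathbf 1[i=l]$ and $\sum_i\ell_i=1$. By Cramer's rule and maximality, $\|\ell_i\|\le1$.

Choose an affine $\xi$ with $\|\xi\|=1$ and $\sum_l\xi(w^l)=0$. Since $\xi=\sum_l\xi(w^l)\ell_l$, we have $\sum_l|\xi(w^l)|\ge1$. Hence

$$\sigma^2:=\frac1N\sum_l\xi(w^l)^2\in[N^{-2},1].$$

**The penalty.** For $1\le i\le N$, put $t_i=i/N$ and $b_i=2t_i\xi-\sigma^2t_i^2$. Define $h_{ij}=(1+t_i\xi)(b_j-b_i)$. Then $\|b_i\|\le3$, $\|h_{ij}\|\le12$, $h_{ii}=0$, and

$$\frac1N\sum_lh_{ij}(w^l)=2\sigma^2t_i(t_j-t_i)-\sigma^2(t_j^2-t_i^2)=-\sigma^2(t_i-t_j)^2. \tag{3}$$

**The instance.** With $C$ from Lemma 4.3, let $\delta=e^{-\tau k}/(4C)$. The polynomials

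$$F_i=\frac{\gamma\delta}2\Big(\ell_i-\frac1N-(1+t_i\xi)b_i\Big),\qquad G_j=\delta b_j$$

have degree at most $k$ and norm at most $4\delta$. So each is the return of a chain.

Add zero-reward states $s_0,s_1$ and an absorbing zero-reward sink. The initial state is $s_0$, and there are $N$ actions, which matter only at $s_0$ and $s_1$.

- At $s_0$, action $i$ starts the chain for $F_i$ with probability $\frac12$. It moves to $s_1$ with probability $(1+t_i\xi)/4$, and to the sink otherwise.
- At $s_1$, action $j$ starts the chain for $G_j$.

With $\kappa=\gamma^2\delta/4$, the action pair $(i,j)$ has return

$$\frac\gamma2F_i+\frac{\gamma^2}4(1+t_i\xi)G_j=\kappa\Big(\ell_i-\frac1N+h_{ij}\Big).$$

The uniform mixture of the pairs $(i,i)$ has return identically zero, so $v_\infty\ge0$.

**Counting.** For a mixture of $T$ policies, let $Q_{ij}=\mathbb E[\pi(i|s_0)\pi(j|s_1)]$. The matrix $Q$ has rank at most $T$, and the mixture has return $\kappa\sum_{ij}Q_{ij}(\ell_i-\frac1N+h_{ij})$.

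Suppose its robust value is at least $-\kappa\varepsilon$, where $\varepsilon=1/(16N^5)$. Let $q=\sum_{i\ne j}Q_{ij}$. Averaging over the nodes and using (3) gives $q\le N^4\varepsilon$. Evaluating at the single node $w^l$ gives $\sum_jQ_{lj}\ge\frac1N-\varepsilon-12q$. Therefore

$$Q_{ll}-\sum_{j\ne l}Q_{lj}\ge\frac1N-\varepsilon-14q\ge\frac1N-15N^4\varepsilon>0.$$

So $Q$ is strictly diagonally dominant and has rank $N$, which forces $T\ge N$. We conclude that $v_\infty-v_{N-1}\ge\kappa/(16N^5)$. ∎

### B.3 Proofs of Theorem 5.3 and Corollary 5.4

For large $T$, let $k$ be the largest integer with $N_k\le T$. Then $k\sim(d!\,T)^{1/d}$ and $N_{k-1}+1\le T\le N_{k+1}-1$. The sequence $E_T$ is nonincreasing. For any $0<\tau_1<\eta<\tau_2$, Lemmas 4.2, 5.1 and 5.2 give

$$cN_{k+1}^{-5}e^{-\tau_2(k+1)}\le E_T\le2Ce^{-\tau_1(k-1)}.$$

Hence $\ln(1/E_T)/k\to\eta$. Inverting this relation gives the asymptotics of $T(\varepsilon)$.

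For the corollary, fix any history-dependent policy. The probabilities of the histories with $t$ transitions are polynomials in $w$. By induction on $t$, their moduli at $z$ sum to at most $\Lambda(z)^t$. So Lemmas 4.2 and 5.1 hold for each class.

In the instance of Lemma 5.2, every policy in the three classes acts through a product distribution on pairs $(i,j)$, and each class contains the pairs $(i,i)$. The lower bound is therefore unchanged. ∎

### B.4 Proof of Theorem 5.5

For every $\nu$, we have $\max_\pi\mathbb E_\nu\, g(\pi,w)\ge v_\infty$. Hence $p_t[m_t]\ge c:=v_\infty-\alpha-e_k$.

Let $F(m)=\max_tp_t[m]$. This function is convex, and $|F|\le2$ on $\mathcal M$ because $\|p_t\|\le2$. No point of $\{F<c\}$ is ever removed. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). So $\{F<c\}$ occupies at most a fraction $e^{-T/3}$ of $\mathcal M$.

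Suppose $F$ has minimum $c-u$ at $m^*$, with $u>0$. Then $u\le3$. For $0<s<u/4$, the set $(1-s)m^*+s\mathcal M$ lies in $\{F<c\}$. Comparing volumes gives $(u/4)^{N_k}\le e^{-T/3}$. In all cases, therefore, $\min F\ge c-4e^{-T/(3N_k)}$.

By the minimax theorem, some weights $\lambda_t$ satisfy $\sum_t\lambda_tp_t[m]\ge\min F$ for all $m\in\mathcal M$. Applying this to point masses shows that the corresponding mixture has robust value at least $\min F-e_k$. The second claim follows from Lemma 4.2. ∎

## C Proofs for Exact Optimality

### C.1 Proof of Lemma 6.1

Scaling the rewards lets us lower the positive multiple in the definition of realizability at will.

(a) One transition can toss a $\pm1$ coin with mean $w_i$. Tossing several coins and then absorbing with their product, or its negative, as the reward realizes any signed monomial. Sums are realized by randomizing the initial state over disjoint instances.

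(b) Realize $h$, $p(0,\cdot)$ and $p(1,\cdot)$ with a common multiple $\kappa$, and put $\beta=\gamma^{nd+2}$. Start at a new decision state. Use one step to record the action $a$, and $nd$ steps to toss and record $n$ coins for each coordinate. All of these states have reward zero.

In $q(a,\cdot)$ and $r(a,\cdot)$, replace each $w_i^j$ by the product of the first $j$ coins for coordinate $i$. This gives unbiased estimates $\hat q,\hat r$ of modulus at most $\beta/8$. In one further step:

- go back to the decision state with probability $\frac14-\frac{1-\beta/4}{\beta}\hat r$;
- start the instance for $h$ with probability $(1+\hat q)/4$;
- start the chain for $p(a,\cdot)$ with probability $\frac14$;
- otherwise enter a zero-reward sink.

The first three probabilities are nonnegative and sum to at most $\frac38+\frac9{32}+\frac14<1$. Since $p,q,r$ are affine in $x$, the Bellman equation at the decision state is

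$$g=\Big(\frac\beta4-\Big(1-\frac\beta4\Big)r\Big)g+\frac{\beta\kappa}4\big(p+(1+q)h\big).$$

Its solution is

$$g=\frac{\beta\kappa}{4-\beta}\cdot\frac{p+(1+q)h}{1+r}.\qquad∎$$

### C.2 Proof of Theorem 6.2

**The instance.** Write $2x_i-1=\cos\theta_i$ and $z_i=\zeta w_i^2$, where $\zeta=\gamma^{4d+2}/24$. Start from $h=w_1$ and apply Lemma 6.1(b) once for each $i$, with $p=0$, $q=-z_i^2$ and $r=z_i^2-2z_i(2x_i-1)$. Then subtract $w_1$. This gives an instance with return

$$\kappa w_1\left(\prod_{i=1}^d\frac{1-z_i^2}{1-2z_i\cos\theta_i+z_i^2}-1\right).$$

Each factor is the Poisson kernel $1+2\sum_{j\ge1}z_i^j\cos j\theta_i$. For a mixture $\rho$ and a multi-index $n$, put $m_n=\mathbb E_\rho\prod_i\cos n_i\theta_i$. Then

$$g(\rho,w)=\kappa\sum_{n\ne0}2^{\#\{i:n_i>0\}}\,\zeta^{|n|}\,m_n\,w_1w^{2n}. \tag{4}$$

**The optimal mixture.** Fix a cube $I=[-r_0,r_0]^d\subset\mathcal W$ with $0<r_0<\frac12$. The function (4) is odd in $w_1$, so

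$$\min_{\mathcal W}g(\rho,\cdot)\le-\max_I|g(\rho,\cdot)|. \tag{5}$$

Thus the robust value is at most zero, with equality exactly when $m_n=0$ for all $n\ne0$. These conditions determine all polynomial moments of $x$, and hence its law. Independent uniform angles satisfy them, and they give independent arcsine variables $x_i$. In particular, $v_\infty=0$.

**The rate.** The upper bound on $v_\infty-v_T$ is Theorem 5.3. For the lower bound, let $\rho$ have at most $T$ atoms, and put $L=\lfloor T^{1/d}\rfloor+1$. The $L^d>T$ functions $\prod_i\cos n_i\theta_i$ with $0\le n_i<L$ have a singular Gram matrix under $\rho$.

By the product formula for cosines, each entry of this matrix is an average of $2^d$ numbers $m_n$ with all $n_i\le2L$. The number $m_0=1$ occurs in every diagonal entry and in no other entry. If all the remaining $|m_n|$ were below $(2L)^{-d}$, the matrix would be strictly diagonally dominant. So (4) has a Taylor coefficient of order at most $4dL+1$ and modulus at least $\kappa\zeta^{2dL}(2L)^{-d}$.

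We now use the two-constants theorem (Ransford, 1995). It gives $\omega=\omega(r_0)\in(0,1)$ with the following property. If $f$ is holomorphic on the unit disc, $|f|\le1$ there, and $|f|\le u\le1$ on $[-r_0,r_0]$, then $|f(z)|\le u^\omega$ for $|z|\le\frac12$.

On the unit polydisc, (4) is holomorphic and bounded by a constant $M$ independent of $\rho$. Applying the theorem in one variable at a time, and then Cauchy's estimate, gives

$$\kappa\zeta^{2dL}(2L)^{-d}\le2^{4dL+1}M\left(\frac{\max_I|g(\rho,\cdot)|}M\right)^{\omega^d}.$$

Hence $\max_I|g(\rho,\cdot)|\ge e^{-CL}$ for a constant $C$. By (5), $v_T\le-e^{-CL}$. ∎

### C.3 Proof of Lemma 6.3

**Variables.** Introduce a policy variable $\bar x_i$ for each unknown measure. For each pair $(i,\lambda)$ such that $D_\lambda\nu_i$ occurs in the system, introduce two more variables $x_{i\lambda}$ and $x'_{i\lambda}$.

Choose distinct rationals $z_\lambda\in(0,1)$, one for each $\lambda$ that occurs. By Hermite interpolation, choose a rational polynomial $\phi$ with

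$$\phi(z_\lambda)=\lambda z_\lambda,\qquad\phi'(z_\lambda)=-\lambda.$$

For a small rational $\zeta>0$ and a polynomial $\psi(z)$, write $f_\psi(x)=1/(1-\zeta\psi(z)x)$.

**Tests.** For each equation (1), form the function

$$(1-\zeta zy)\sum_lc_l\big(f_{\lambda_lz}(x_{i_l\lambda_l})-1\big)-c_0\zeta zy. \tag{6}$$

For each pair $(i,\lambda)$, abbreviate $x=x_{i\lambda}$, $x'=x'_{i\lambda}$ and $\psi=\lambda z$, and form

$$f_\phi(x')-f_\phi(\bar x_i), \tag{7}$$

$$\zeta\big[(\psi-\phi)f_\psi(x)f_\phi(x')-\psi f_\psi(x)+\phi f_\phi(\bar x_i)\big]. \tag{8}$$

List all these functions as $H_0,\dots,H_{m-1}$, with each (8) directly after its (7). Substitute $z=w^{2m}$ and define

$$H=\sum_{j=0}^{m-1}w^{2j+1}H_j.$$

**$H$ is realizable.** Fix a pair whose test (7) has index $j$. The terms of $H$ that contain its variables $x$ or $x'$ add up to

$$\frac{p(w)+\big(1-\zeta\psi x+\zeta w^2(\psi-\phi)\big)h}{1-\zeta\psi x},\qquad h=\frac{w^{2j+1}}{1-\zeta\phi x'},$$

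for a polynomial $p$. This is obtained by two applications of Lemma 6.1(b). The terms containing $\bar x_i$ add up to a polynomial in $w$ divided by $1-\zeta\phi\bar x_i$, which takes one application. The remaining terms form a polynomial in $w$.

In each application, $q$ and $r$ are $\zeta$ times polynomials that do not depend on $\zeta$. So a suitable $\zeta$ can be computed. The groups share no policy variable, and Lemma 6.1(a) realizes their sum.

Since $H$ is odd in $w$, every mixture has robust value at most zero, with equality exactly when $\mathbb EH\equiv0$. The power series of $w^{2j+1}\mathbb EH_j$ uses only exponents congruent to $2j+1$ modulo $2m$. Each $\mathbb EH_j$ is analytic in $z$ near $[0,1]$. Hence the robust value is zero if and only if every test has expectation zero for all $z\in[0,1]$.

**From a mixture to a solution.** Suppose all the tests have expectation zero. By (7), we may replace $\bar x_i$ by $x'$ in the expectation of (8). The bracket then simplifies to $\zeta\phi\psi\,(x'-x)f_\psi(x)f_\phi(x')$. Since $\phi\psi$ is a nonzero polynomial,

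$$\mathbb E\big[(x-x')f_\psi(x)f_\phi(x')\big]=0\qquad\text{for all }z\in[0,1].$$

Differentiate at $z_\lambda$, where $\phi=\psi$ and $\psi'=-\phi'=\lambda$. At this point $xf_\psi(x)-x'f_\phi(x')=(x-x')f_\psi(x)f_\phi(x')$, so the derivative is

$$\zeta\lambda\,\mathbb E\big[(x-x')^2f_\psi(x)^2f_\phi(x')^2\big].$$

It must vanish, and so $x=x'$ almost surely.

As $\phi$ is nonconstant, (7) gives $\mathbb E(1-sx')^{-1}=\mathbb E(1-s\bar x_i)^{-1}$ on an interval of small $s$. By analyticity, $x'$ and $\bar x_i$ have the same moments and hence the same law. Thus every $x_{i\lambda}$ has the law of $\bar x_i$.

Let $\nu_i$ be the restriction of this law to $(0,1]$. Dividing (6) by $1-\zeta zy$ and expanding in $z$ shows that the two sides of (1) have equal moments of every positive order. These moments determine a finite signed measure on $(0,1]$, so (1) holds. If the mixture is finite, the $\nu_i$ are finitely supported.

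**From a solution to a mixture.** Draw the $\bar x_i$ independently from the $\nu_i$, placing any missing mass at $0$. Set $x_{i\lambda}=x'_{i\lambda}=\bar x_i$. Then (7) and (8) vanish pointwise, and (6) has expectation zero. A finitely supported solution gives a finite mixture. ∎

### C.4 Proof of Theorem 6.4

**Machines.** It is undecidable whether a deterministic two-counter machine halts when started with both counters at zero (Minsky, 1967). Each nonhalting control state has either one increment transition, or two transitions that test one counter. In a test, the counter is left alone if it is zero and decremented otherwise. We assume that the initial state is not halting.

Encode the counter values $(a,b)$ after $n$ steps by $t_n=2^{-a}3^{-b}5^{-n}$. These codes are distinct. Transition $j$ multiplies the code by a rational $\lambda_j\in(0,1)$. Its counter condition holds exactly on a set

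$$G_j=\Big\{y_j\prod_{p\in P_j}p^{-n_p}:n_p\in\mathbb Z_{\ge0}\Big\}.$$

With $p_0\in\{2,3\}$ the prime of the tested counter, the parameters are as follows.

| Transition | $y_j$ | $P_j$ |
|---|---|---|
| increment | $1$ | $\{2,3,5\}$ |
| counter is zero | $1$ | $\{2,3,5\}\setminus\{p_0\}$ |
| decrement | $1/p_0$ | $\{2,3,5\}$ |

**The system.** Take unknowns $\nu_j,\sigma_j$ for each transition. For each nonhalting control state $s$, impose

$$16\sum_{j\text{ leaves }s}\nu_j-\sum_{j\text{ enters }s}D_{\lambda_j}\nu_j=\mathbf 1[s\text{ is initial}]\,\delta_1. \tag{9}$$

For each transition, impose

$$\nu_j\le\sigma_j\le\frac14\Big(\delta_{y_j}+\sum_{p\in P_j}D_{1/p}\sigma_j\Big). \tag{10}$$

All three measures in (10) have mass at most one. So slack unknowns turn these inequalities into equations of the form (1).

**Every solution contains the run.** Since $G_j/p\subset G_j$ for $p\in P_j$, (10) gives $\sigma_j(G_j^c)\le\frac34\sigma_j(G_j^c)$. Hence $\sigma_j$ and $\nu_j$ vanish outside $G_j$.

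Let $j_n$ be the transition taken from the code $t_n$. Among the transitions that leave the current control state, only $j_n$ has $t_n\in G_j$. Induction using (9) now gives

$$\nu_{j_n}(\{t_n\})\ge16^{-n-1}\qquad\text{at every step of the run.} \tag{11}$$

**A solution always exists.** Let $L\le\infty$ be the length of the run, and set $\nu_j=\sum_{n:j_n=j}16^{-n-1}\delta_{t_n}$. This satisfies (9).

Let $\sigma_j$ give mass $4^{-u-1}$ to each point of $G_j$ with exponent sum $u=\sum_pn_p\le2L$. Its total mass is at most $\frac14(\frac43)^3<1$. Every such point with $u\ge1$ is obtained from one with sum $u-1$ by dividing by some $p\in P_j$. This gives the second inequality in (10). The code $t_n$ has exponent sum at most $2n$, which gives the first. If $L$ is finite, all these measures and their slacks are finitely supported.

**Conclusion.** By Lemma 6.3, the resulting instance has $v_\infty=0$. By (11) and the construction above, it has a finite optimal mixture if and only if the machine halts. This proves the first claim.

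For the second claim, impose (9) at the halting state as well. If the machine runs forever, the solution above remains valid. If it halts, (11) contradicts the new equation. So $v_\infty\ge0$ if and only if the machine does not halt.

Finally, for each given $T$, the statement $v_T\ge0$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable bound on the least size of a finite optimal mixture would therefore decide the first problem under its promise. ∎
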